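# Approximating the Steiner Partition Relaxation of the Steiner Connectivity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Steiner connectivity problem asks for a cheapest set of paths that connects given terminals in a graph. Borndörfer, Neumann, and Pfetsch proved that a directed formulation of this problem implies all Steiner partition inequalities, whose exact separation is NP-hard. We prove a two-sided version of this theorem. A weaker, root independent directed formulation with linearly many variables still implies all Steiner partition inequalities. Conversely, every nonnegative point that satisfies these inequalities is feasible for this formulation after multiplication by $12/7$. For every fixed $\varepsilon>0$, a Steiner partition inequality whose ratio of left to right hand side is within a factor $12/7+\varepsilon$ of the minimum can be found in polynomial time. For the Steiner tree problem, both factors improve to $3/2$. To our knowledge, the best previous factor was $2$ in all these cases. Finally, the factor $12/7$ for our formulation cannot be lowered below $3/2$, even if all paths have at most two edges.

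## 1 Introduction

An instance of the *Steiner connectivity problem* (SCP) consists of an undirected graph $G=(V,E)$, a set $T\subseteq V$ of at least two *terminals*, and a set $\mathcal P$ of simple paths with nonnegative costs. One looks for a cheapest subset of $\mathcal P$ whose union connects $T$. The *Steiner tree problem* (STP) is the case in which every path is a single edge. We identify a path with its node set, so all results apply to arbitrary hypergraphs.

A *Steiner partition* is a partition $P$ of $V$ into at least two parts, each of which contains a terminal. Let $a_p(P)$ be the number of parts that meet the path $p$, minus one. The *Steiner partition inequality*
$$\sum_{p\in\mathcal P}a_p(P)\,x_p\ \ge\ |P|-1$$
is valid for the SCP. Separating these inequalities is NP-hard already for the STP, see Grötschel, Monma, and Stoer [10]. Extending a result of Chopra and Rao [8], Borndörfer, Neumann, and Pfetsch [2, Theorem 4.7] showed that all of them are implied by a directed formulation whose LP relaxation can be solved in polynomial time.

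This theorem gives one inclusion. It does not say how closely a tractable relaxation can match the Steiner partition inequalities, and the cutting planes that it produces need not come from partitions. Both questions concern the *Steiner strength* of a point $x\in\mathbb R_+^{\mathcal P}$,
$$\sigma(x):=\min_{P}\ \frac{\sum_{p}a_p(P)\,x_p}{|P|-1}.$$
If $\kappa(x)$ denotes the same minimum over partitions with two parts, then $\kappa(x)/2\le\sigma(x)\le\kappa(x)$, so minimum cuts give a 2-approximation. Let $\beta(x)$ be the largest connectivity from a root terminal to the other terminals that a fractional orientation of $x$ can achieve, see Section 2. Results of Li, Li, and Lau [14] for graphs and of Király and Lau [13] for hypergraphs give $\beta(x)\ge\kappa(x)/2$, and hence $\sigma(x)\le2\beta(x)$. We know of no earlier constant below 2, either for this inequality or for approximating $\sigma$, even for the STP. The recent bounds below 2 on the integrality gap of the bidirected cut relaxation [4, 16] compare the directed relaxation with the integer optimum. They do not bound its distance from the weaker partition relaxation.

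We prove that
$$\beta(x)\le\sigma(x)\le\tfrac{12}{7}\,\beta(x)\ \text{ for the SCP},\qquad \beta(x)\le\sigma(x)\le\tfrac32\,\beta(x)\ \text{ for the STP}.$$
The left inequality is elementary and implies the theorem of [2]. The right inequalities are our main result. They are constructive, with an arbitrarily small loss in the SCP case. They concern the formulation of Section 2, and we do not claim them for the stronger, root dependent formulation of [2].

The proof rounds a dual solution to a random Steiner partition. Chakrabarty, Devanur, and Vazirani [6] viewed the dual of the bidirected cut relaxation as a simplex embedding. Rounding such embeddings by a threshold and a random order is due to Călinescu, Karloff, and Rabani [5]. Nonuniform thresholds appear in [3, 12], and hypergraph versions in [7]. In these multiway cut problems, the terminals to be separated are prescribed. Here they have to be chosen, the number of parts enters the objective, and the dual solution is a hierarchy of overlapping sets. We handle this by shrinking each set according to the weight of its descendants, and by a potential that does not increase when the hierarchy branches.

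Section 2 introduces the directed formulation and compares it with that of [2]. Section 3 proves the reverse inclusion, and Section 4 derives the separation algorithm. The lower bound follows in Section 5.

## 2 Linear Programming Formulations

This section defines the two relaxations that we compare and proves the easy inclusion. We write $y^+=\max\{y,0\}$. The *Steiner partition relaxation* is
$$Q_{\rm part}:=\{x\in\mathbb R_+^{\mathcal P}\mid\sigma(x)\ge1\}.$$
Neither of our two relaxations has upper bounds on the variables.

### 2.1 Node Formulation

Fix a root $r\in T$ and let $\mathcal W:=\{W\subseteq V\setminus\{r\}\mid W\cap T\neq\emptyset\}$. For $u\in p$, a variable $z_{p,u}$ indicates that the path $p$ is entered at the node $u$. For $W\subseteq V$ put
$$z(W):=\sum_{p:\,p\cap W\neq\emptyset}\ \sum_{u\in p\setminus W}z_{p,u}.$$
For $x\ge0$, let $\beta(x)$ be the largest $\beta$ for which the system
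$$z(W)\ge\beta\quad\forall\,W\in\mathcal W,\qquad \sum_{u\in p}z_{p,u}\le x_p\quad\forall\,p\in\mathcal P,\qquad z\ge0\tag{1}$$
is solvable. We call (1) with $\beta=1$ the *node formulation*. Its projection is
$$Q_{\rm node}:=\{x\in\mathbb R_+^{\mathcal P}\mid\beta(x)\ge1\}.$$
This is the fractional version of the orientation problem in [13]. For the STP it is the bidirected cut relaxation.

The formulation is valid. Given a solution of the SCP, explore its paths starting from $r$, and set $z_{p,u}=1$ if $p$ is first reached at $u$. For $W\in\mathcal W$, the first explored path that meets $W$ is entered outside of $W$.

The number of variables is $O(L)$, where $L=|V|+\sum_p|p|$. There is also a compact version. Consider the digraph $D$ on $V\cup\mathcal P$ which has, for each $u\in p$, an arc $(u,p)$ of capacity $z_{p,u}$ and an arc $(p,u)$ of infinite capacity. By the max-flow min-cut theorem, the cut constraints in (1) say that $D$ admits an $(r,t)$-flow of value $\beta$ for each $t\in T\setminus\{r\}$. This gives a formulation of size $O(|T|L)$.

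The next lemma is known for the STP, see Goemans and Myung [9].

**Lemma 2.1.** *The value $\beta(x)$ does not depend on the root.*

*Proof.* Let $(z,\beta)$ satisfy (1), and let $f$ be a flow of value $\beta$ in $D$ from $r$ to another terminal $r'$. Set $z'_{p,u}:=z_{p,u}-f_{(u,p)}+f_{(p,u)}\ge0$. Flow conservation at the nodes $p$ shows that $\sum_uz'_{p,u}=\sum_uz_{p,u}$, and that $z(W)-z'(W)$ is the total net outflow of the nodes in $V\setminus W$. Let $W$ contain a terminal but not $r'$. If $r\notin W$, then $z'(W)=z(W)\ge\beta$. If $r\in W$, then $z'(W)=z(W)+\beta\ge\beta$. □

### 2.2 Comparison with the Directed Cut Formulation

The formulation $(\mathrm{SCP}^r_{arc^+})$ of [2] uses a digraph with node set $T\cup\{v_p,w_p\mid p\in\mathcal P\}$. Its arcs are $(v_p,w_p)$ for all $p$, $(r,v_p)$ for $r\in p$, $(w_p,t)$ for terminals $t\in p\setminus\{r\}$, and $(w_{\tilde p},v_p)$ for distinct intersecting paths $p,\tilde p$. Their number can be quadratic in $|\mathcal P|$. The LP relaxation has arc variables $y_a\in[0,1]$. It requires $y(\delta^-(W'))\ge1$ for every node set $W'$ that contains a terminal but not $r$, and $y(\delta^-(v_p))\le y_{v_pw_p}$ for every $p$. Let $Q^r_{\rm arc}$ be its projection under $x_p=y_{v_pw_p}$. Theorem 4.7 of [2] states that $Q^r_{\rm arc}\subseteq Q_{\rm part}$.

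**Proposition 2.2.** *We have $\beta(x)\le\sigma(x)$ for all $x\ge0$, and $Q^r_{\rm arc}\subseteq Q_{\rm node}\subseteq Q_{\rm part}$ for every root $r$.*

*Proof.* Let $P$ be a Steiner partition. Add the constraints $z(W)\ge\beta$ for the $|P|-1$ parts $W$ that avoid $r$. The variable $z_{p,u}$ occurs only for parts that meet $p$ and avoid $u$, hence at most $a_p(P)$ times. This gives $\beta(x)\le\sigma(x)$ and the second inclusion.

Now let $y$ be feasible for the LP relaxation of $(\mathrm{SCP}^r_{arc^+})$. Assign each arc $(r,v_p)$ to the node $r$, and each arc $(w_{\tilde p},v_p)$ to some node of $p\cap\tilde p$. Let $z_{p,u}$ be the $y$-value of the arcs entering $v_p$ that are assigned to $u$. Then $\sum_uz_{p,u}\le y_{v_pw_p}$. For $W\in\mathcal W$ consider
$$W':=(W\cap T)\cup\{v_p,w_p\mid p\cap W\neq\emptyset\}.$$
An arc entering $W'$ ends in some $v_p$ with $p\cap W\ne\emptyset$. It starts in $r$ or in some $w_{\tilde p}$ with $\tilde p\cap W=\emptyset$, so it is assigned to a node of $p\setminus W$. Hence $z(W)\ge y(\delta^-(W'))\ge1$. □

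### 2.3 Dual Solutions

For $\mu\in\mathbb R_+^{\mathcal W}$, let $|\mu|:=\sum_W\mu_W$ and define the *load* of a path by
$$\ell_p(\mu):=\max_{u\in p}\ \sum_{W:\,W\cap p\neq\emptyset,\ u\notin W}\mu_W.$$
LP duality applied to (1) yields
$$\beta(x)=\min\Big\{\sum_p\ell_p(\mu)\,x_p\ \Big|\ \mu\in\mathbb R^{\mathcal W}_+,\ |\mu|=1\Big\}.\tag{2}$$
Thus $Q_{\rm node}$ is described by nonnegativity and the inequalities $\sum_p\ell_p(\mu)x_p\ge|\mu|$. We call $\mu$ *uncrossed* if, for every terminal $t$, the sets of its support that contain $t$ form a chain. Incomparable sets may still share nonterminal nodes.

**Lemma 2.3.** *The minimum in (2) is attained by an uncrossed vector. For rational $x$, such a vector can be computed in polynomial time.*

*Proof.* Let $f:V\to\mathbb R_+$ vanish at $r$ and attain its maximum at a terminal $t$. Its *level family* gives each set $W$ the length of $\{s\in[0,f(t))\mid\{v\mid f(v)>s\}=W\}$ as weight. This family has at most $|V|$ sets and total weight $f(t)$. For $u\in p$, its sets that meet $p$ and avoid $u$ have weight $\max_{v\in p}f(v)-f(u)$.

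Suppose that $f=\sum_{W\in\mathcal F}\mu_W\chi^W$, where all sets of $\mathcal F\subseteq\mathcal W$ contain $t$. The sets of $\mathcal F$ that meet $p$ and avoid $u$ have weight at least $\max_{v\in p}f(v)-f(u)$. Hence replacing $\mathcal F$ by the level family of $f$ preserves $|\mu|$ and increases no load.

By assigning every set to one of its terminals, we see that (2) is equivalent to
$$\min\ \sum_px_p\max_{u\in p}\sum_{t\in T\setminus\{r\}}\Big(\max_{v\in p}f_t(v)-f_t(u)\Big)$$
subject to $0=f_t(r)\le f_t(v)\le f_t(t)$ and $\sum_tf_t(t)=1$. With auxiliary variables for the maxima, this is an LP of size $O(|T|L)$. The level families of an optimal solution give a minimizer of (2) with at most $|T||V|$ sets.

Now process each terminal $t$ once, replacing the family $\mathcal F$ of all current sets containing $t$ by its level family. Afterwards, the sets containing $t$ form a chain. We check that the chain of an earlier terminal $t'$ remains a chain. If no set contains both $t$ and $t'$, it is unchanged. Otherwise, let $W_0$ be the smallest such set. The members of the chain that avoid $t$ are subsets of $W_0$ and are unchanged. Every set of $\mathcal F$ containing $t'$ contains $W_0$, so $f(v)\ge f(t')$ for all $v\in W_0$. Therefore every level set containing $t'$ contains $W_0$, and we again have a chain.

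Each step adds at most $|V|$ sets and preserves a common denominator of the weights, so the procedure is polynomial. □

## 3 Polyhedral Analysis

We now show that the inequality belonging to an uncrossed vector is implied, up to a factor $12/7$, by Steiner partition inequalities. Throughout this section, $\mu\neq0$ is uncrossed and $\mathcal L$ is its support.

### 3.1 From Dual Solutions to Steiner Partitions

Every $W\in\mathcal L$ contains a terminal, so its supersets in $\mathcal L$ form a chain. Thus $\mathcal L$ is a forest under inclusion, in which the *children* of $W$ are its maximal proper subsets. Associate with $W$ the interval
$$I_W:=[d_W,d_W+\mu_W),\qquad d_W:=\sum_{W'\supsetneq W}\mu_{W'}.$$
The intervals of the proper supersets of $W$ partition $[0,d_W)$. Let $0=\theta_0<\dots<\theta_m$ be the endpoints of all intervals.

We call $W$ *active* at time $\theta$ if $\theta\in I_W$. Distinct active sets are incomparable. They therefore share no terminal and no subset from $\mathcal L$. The number $k(\theta)$ of active sets is positive on $[0,\theta_m)$, and
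$$\int_0^{\theta_m}k(\theta)\,d\theta=|\mu|.\tag{3}$$

Fix $\theta$. For $X\subseteq V$ and an active set $W$, define
$$Z(X):=\sum_{W'\cap X\neq\emptyset}\mu_{W'},\qquad b_W(X):=\sum_{\substack{W'\in\mathcal L,\ W'\subseteq W\\W'\cap X\neq\emptyset}}\operatorname{length}\big(I_{W'}\cap[\theta,\infty)\big).$$
We omit the braces if $X$ is a single node. Note that $b_W(X)>0$ if and only if $W$ meets $X$. If some active set meets $X$, then the intervals of the sets meeting $X$ cover $[0,\theta)$, and so
$$\sum_{W\text{ active}}b_W(X)\le Z(X)-\theta.\tag{4}$$
For a terminal $t$ in an active set $W$, the chain property gives $b_W(t)=Z(t)-\theta>0$.

Given $\gamma\in[0,1)$, we shrink each active set $W$ to
$$S_W:=\{v\in W\mid b_W(v)>\gamma\,(Z(v)-\theta)\}.$$
This set keeps all terminals of $W$. For a linear order $\prec$ of the active sets, let $P(\theta,\gamma,\prec)$ consist of the sets $S_W\setminus\bigcup_{W'\prec W}S_{W'}$ and of the remainder $V\setminus\bigcup_WS_W$. The part of $W$ contains $W\cap T$, and the remainder contains $r$. Hence this is a Steiner partition, and
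$$|P(\theta,\gamma,\prec)|-1=k(\theta).\tag{5}$$

For single edges no shrinking is needed, and the argument of [5] extends to the hierarchy $\mathcal L$.

**Lemma 3.1.** *For each interval $[\theta_i,\theta_{i+1})$, fix an order of the active sets. Let $\prec$ be this order or its reverse, with probability $1/2$ each. If $p$ is a single edge, then*
$$\int_0^{\theta_m}\mathbb E\big[a_p(P(\theta,0,\prec))\big]\,d\theta\le\tfrac32\,\ell_p(\mu).$$

*Proof.* For $\gamma=0$ we have $S_W=W$. Let $p=\{u,v\}$. The times at which a given node lies in an active set form an initial interval. Assume that the interval of $u$ is contained in that of $v$. Let $n_u(\theta)$ be the number of active sets that contain $u$ but not $v$, and define $n_v(\theta)$ symmetrically. Both functions have integral at most $\ell_p(\mu)$. It suffices to show that $\mathbb E[a_p]\le n_u/2+n_v$.

This is clear if $n_v\ge1$ or if $n_u=n_v=0$. Otherwise $u$ lies in an active set, and hence so does $v$. As $n_v=0$, some active set $W$ contains both nodes. The edge is then cut only if one of the $n_u$ sets precedes $W$, which has probability at most $n_u/2$. □

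For the rest of Sections 3.1 and 3.2, fix an arbitrary path $p$ and write
$$\ell:=\ell_p(\mu),\qquad b_W:=b_W(p),\qquad\Lambda:=(Z(p)-\ell-\theta)^+,\qquad\tau_W:=(b_W-\gamma\Lambda)^+.$$
For a family $J$ of active sets, let $\tau(J):=\sum_{W\in J}\tau_W$. By (4), or trivially if no active set meets $p$,
$$\sum_{W\text{ active}}b_W\le\Lambda+\ell.\tag{6}$$
Call an active set $W$ *charged* if $\tau_W>0$ and $\tau(\{W'\mid W'\preceq W\})\le\ell$.

**Lemma 3.2.**

1. *If $S_W$ meets $p$, then $\tau_W>0$.*
2. *If $J$ has $j$ members with $\tau_W>0$ and $j\gamma\ge1$, then $\tau(J)\le\ell$.*
3. *If some $v\in p$ lies in no set $S_W$ with $W\in J$, then $\tau(J)\le\ell$.*
4. *The number of charged sets is at least $a_p(P(\theta,\gamma,\prec))$.*

*Proof.* For $v\in p$, the number $\Delta:=Z(p)-Z(v)$ is the weight of the sets that meet $p$ and avoid $v$. Hence $0\le\Delta\le\ell$. The numbers $\Delta_W:=b_W-b_W(v)$ are nonnegative. Their sum is at most $\Delta$, because active sets share no subset from $\mathcal L$.

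1. Let $v\in S_W\cap p$. Then $Z(v)-\theta>0$ by (4), and $Z(v)\ge Z(p)-\ell$. Thus $b_W\ge b_W(v)>\gamma(Z(v)-\theta)\ge\gamma\Lambda$.

2. By (6), $\tau(J)\le\Lambda+\ell-j\gamma\Lambda\le\ell$.

3. We may assume that $\tau_W>0$ for all $W\in J$. By (6) and part 2, we may also assume that $\Lambda>0$ and $|J|\gamma<1$. Then $Z(v)-\theta=\Lambda+\ell-\Delta>0$. For $W\in J$ we have $b_W(v)\le\gamma(\Lambda+\ell-\Delta)$, also if $v\notin W$. Therefore $\tau_W\le\Delta_W+\gamma(\ell-\Delta)$, and
$$\tau(J)\le\Delta+|J|\gamma(\ell-\Delta)\le\ell.$$

4. List the $a_p+1$ parts that meet $p$ according to $\prec$, with the remainder at the end if it occurs. Choose $v\in p$ in the last of them. Each of the other parts stems from a set $W$ such that $S_W$ meets $p$ and $v\notin S_{W'}$ for all $W'\preceq W$. By parts 1 and 3, $W$ is charged. □

### 3.2 A Potential Function

Let $\tau$ be a nonnegative vector on a finite index set. For $s\in[0,1]$, let $J_s$ contain each index independently with probability $s$, and define
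$$\Psi(\tau):=\int_0^1\frac1s\,\mathbb E\big[\min\{\tau(J_s),\ell\}\big]\,ds.$$
This is the potential of Hart and Mas-Colell [11] for the set function $J\mapsto\min\{\tau(J),\ell\}$. It is a finite nonnegative combination of the values of this function, and zero coordinates do not affect it. We average $\Psi$ with the weight
$$\omega(\gamma):=\begin{cases}16/7&\text{if }0\le\gamma<1/2,\\8/7&\text{if }1/2\le\gamma\le1,\end{cases}$$
which satisfies
$$\int_0^1(1-\gamma)\,\omega(\gamma)\,d\gamma=1,\qquad\int_0^1\omega(\gamma)\,d\gamma=\frac{12}7.\tag{7}$$
For a nonnegative vector $b$ and $\Lambda\ge0$, put
$$\Phi(b,\Lambda):=\int_0^1\omega(\gamma)\,\Psi\Big(\big((b_i-\gamma\Lambda)^+\big)_i\Big)\,d\gamma.$$
The key property of $\Phi$ is that, under (6), splitting a coordinate does not increase it. We first need an inequality in one variable.

**Lemma 3.3.** *Let $h:[0,1]\to\mathbb R_+$ be continuous and nondecreasing, and let $\psi(b):=\int_0^1\min\{(b-\gamma)^+,h(\gamma)\}\,d\gamma$. If $b_1,b_2\ge0$ and $b_1+b_2\le1+h(0)$, then $\psi(b_1)+\psi(b_2)\le\psi(b_1+b_2)$.*

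*Proof.* The set $M_y:=\{\gamma\in[0,1]\mid\gamma\le y\le\gamma+h(\gamma)\}$ is empty or a closed interval with right endpoint $\min\{y,1\}$. Let $g(y)$ be its length. Then $\psi(b)=\int_0^bg(y)\,dy$. Assume $b_2\le b_1$ and put $b:=b_1+b_2$. Since $\psi(b)-\psi(b_1)=\int_0^{b_2}g(b-y)\,dy$, it suffices to prove $g(y')\ge g(y)$ for $0\le y\le y':=b-y$.

Assume $g(y)>0$, and let $\gamma_0$ be the left endpoint of $M_y$. Then $g(y)\le y-\gamma_0\le\min\{y,h(\gamma_0)\}$. Put $\gamma_1:=\min\{y',1\}-g(y)\ge\gamma_0$.

- If $y'\le1$, then $y'-\gamma_1=g(y)\le h(\gamma_0)\le h(\gamma_1)$.
- If $y'>1$, then $y'-\gamma_1=b-1-y+g(y)\le b-1\le h(0)\le h(\gamma_1)$.

In both cases $\gamma_1\in M_{y'}$, and so $g(y')\ge g(y)$. □

**Lemma 3.4.** *Let $b=(b_1,\dots,b_n)\ge0$ satisfy $\sum_ib_i\le\Lambda+\ell$. Replacing two coordinates by their sum does not decrease $\Phi(b,\Lambda)$. In particular, $\Phi(b,\Lambda)\le\frac{12}7\ell$.*

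*Proof.* We merge $b_1$ and $b_2$. If $\Lambda=0$, then $\Psi$ equals $\sum_ib_i$ before and after merging. Otherwise we scale $b$, $\Lambda$, and $\ell$ so that $\Lambda=1$. Write $\tau_i=(b_i-\gamma)^+$ and $\tau_0=(b_1+b_2-\gamma)^+\ge\tau_1+\tau_2$. For $J\subseteq\{3,\dots,n\}$ define
$$h_J(\gamma):=(\ell-\tau(J))^+,\qquad m_J(y):=\min\{y,h_J(\gamma)\},$$
$$A_J:=m_J(\tau_0)-m_J(\tau_1)-m_J(\tau_2),\qquad B_J:=m_J(\tau_0)-m_J(\tau_1+\tau_2).$$
As $m_J$ is nondecreasing and subadditive, we have $B_J\ge0$ and $B_J\ge A_J$.

Let $R(\gamma)$ be the increase of $\Psi$ caused by merging. We use $\min\{\tau(J)+y,\ell\}=\min\{\tau(J),\ell\}+m_J(y)$ and condition on the random subset $J_s$ of $\{3,\dots,n\}$. The merged coordinate is selected with probability $s$. Before merging, each of the two coordinates is selected alone with probability $s(1-s)$, and both are selected with probability $s^2$. This gives
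$$R(\gamma)=\int_0^1\mathbb E\big[(1-s)A_{J_s}+sB_{J_s}\big]\,ds.$$
We claim that for all $\gamma\in[0,1]$,
$$\omega(\gamma)R(\gamma)\ge\frac{16}7\int_0^1(1-s)\,\mathbb E[A_{J_s}]\,ds.\tag{8}$$

For $\gamma<1/2$ this follows from $B_J\ge0$. Let $\gamma\ge1/2$ and $y\in\{\tau_0,\tau_1,\tau_2\}$. If both $y$ and $\tau(J)$ are positive, then
$$y+\tau(J)\le\sum_ib_i-2\gamma\le\ell,$$
so $m_J(y)=y=\min\{y,\ell\}$. If one of them is zero, then $m_J(y)=\min\{y,\ell\}$ as well. Hence $A_J=A$ does not depend on $J$. From $B_J\ge A$ we get $R(\gamma)\ge A=2\int_0^1(1-s)A\,ds$. This proves (8).

For each $J$, the function $h_J$ is continuous and nondecreasing, and
$$h_J(0)\ge\ell-\sum_{i\ge3}b_i\ge b_1+b_2-1.$$
Lemma 3.3 therefore gives $\int_0^1A_J\,d\gamma\ge0$. The distribution of $J_s$ does not depend on $\gamma$, so integrating (8) yields $\int_0^1\omega R\,d\gamma\ge0$.

For the last statement, merge all coordinates. For a single coordinate we have $\Psi\le\ell$, and (7) applies. □

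Let $\Gamma_p(\theta,\gamma)$ be the expected number of charged sets for a uniformly random order $\prec$.

**Proposition 3.5.** *Every path $p$ satisfies*
$$\int_0^1(1-\gamma)\,\omega(\gamma)\int_0^{\theta_m}\Gamma_p(\theta,\gamma)\,d\theta\,d\gamma\ \le\ \frac{12}7\,\ell_p(\mu).$$

*Proof.* Generate $\prec$ from independent uniform labels in $[0,1]$. Conditioning on the label $s$ of $W$ gives
$$\Gamma_p=\sum_{W:\,\tau_W>0}\int_0^1\Pr\big[\tau(J_s\cup\{W\})\le\ell\big]\,ds=\int_0^1\frac1s\,\mathbb E\Big[|J_s\cap\operatorname{supp}\tau|\cdot\mathbf 1\{\tau(J_s)\le\ell\}\Big]\,ds.\tag{9}$$

Fix $\gamma$ and let $\theta$ run through $[\theta_i,\theta_{i+1})$. The active sets do not change. If $W$ misses $p$, then $\tau_W=0$. Otherwise $b_W$ has slope $-1$, while $\Lambda$ has slope $-1$ or $0$. Hence $\tau_W$ is continuous, piecewise linear, and nonincreasing, with slope at most $-(1-\gamma)$ where it is positive. For fixed $J$, the right derivative of $\min\{\tau(J),\ell\}$ is thus at most
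$$-(1-\gamma)\,|J\cap\operatorname{supp}\tau|\cdot\mathbf 1\{\tau(J)\le\ell\}.$$
By (9), the right derivative of $\Psi(\tau)$ is at most $-(1-\gamma)\Gamma_p$. Write $\varphi(\theta):=\Phi\big((b_W)_{W\text{ active}},\Lambda\big)$, and denote left limits by $\varphi(\theta^-)$. Integration gives
$$\int_0^1(1-\gamma)\,\omega(\gamma)\int_{\theta_i}^{\theta_{i+1}}\Gamma_p\,d\theta\,d\gamma\le\varphi(\theta_i)-\varphi(\theta_{i+1}^-).\tag{10}$$

At time $\theta_{i+1}$, each set $W$ whose interval ends is replaced by its children. Every proper subset of $W$ in $\mathcal L$ lies in exactly one child. The left limit of $b_W$ is therefore the sum of the new coordinates of its children, and it is zero if there are none. All other coordinates and $\Lambda$ are continuous. By (6) and Lemma 3.4, $\varphi(\theta_{i+1})\le\varphi(\theta_{i+1}^-)$.

The sum of (10) over all $i$ is consequently at most $\varphi(0)$, and $\varphi(0)\le\frac{12}7\ell$ by Lemma 3.4. □

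### 3.3 The Reverse Inclusion

**Theorem 3.6.** *For every SCP instance and every $x\in\mathbb R_+^{\mathcal P}$,*
$$\beta(x)\le\sigma(x)\le\tfrac{12}7\,\beta(x).$$
*Consequently,*
$$\tfrac{12}7\,Q_{\rm part}\ \subseteq\ Q_{\rm node}\ \subseteq\ Q_{\rm part}.$$
*If all paths are single edges, then $12/7$ can be replaced by $3/2$.*

*Proof.* The left inequality is Proposition 2.2. Let $\mu$ be an uncrossed minimizer of (2). By (5) and part 4 of Lemma 3.2,
$$\sigma(x)\,k(\theta)\le\sum_px_p\,\Gamma_p(\theta,\gamma)\qquad\text{for all }\theta\in[0,\theta_m),\ \gamma\in[0,1).$$
Multiply by $(1-\gamma)\omega(\gamma)$ and integrate over $\theta$ and $\gamma$. By (3) and (7), the left hand side becomes $\sigma(x)$. By Proposition 3.5, the right hand side is at most $\frac{12}7\sum_px_p\ell_p(\mu)=\frac{12}7\beta(x)$. For single edges, take $\gamma=0$ and use Lemma 3.1 instead. The inclusions follow because $\beta$ is positively homogeneous. □

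**Corollary 3.7.** *For every feasible SCP instance with costs $c\ge0$,*
$$\min_{x\in Q_{\rm part}}c^Tx\ \le\ \min_{x\in Q_{\rm node}}c^Tx\ \le\ \tfrac{12}7\min_{x\in Q_{\rm part}}c^Tx.$$
*For the STP, the value of the bidirected cut relaxation is at most $3/2$ times the value of the Steiner partition relaxation.*

## 4 Separating the Steiner Partition Inequalities

Lemma 2.3 already separates a superclass of the Steiner partition inequalities by means of one compact LP. If $\beta(x)\ge1$, then $x\in Q_{\rm part}$. Otherwise, the valid inequality $\sum_p\ell_p(\mu)x_p\ge1$ is violated. We now show how to find an actual partition.

**Theorem 4.1.** *For every fixed $\varepsilon>0$ there is a deterministic polynomial time algorithm that, given an SCP instance and a rational vector $x\ge0$, finds a Steiner partition $P$ with*
$$\frac{\sum_pa_p(P)\,x_p}{|P|-1}\le\Big(\frac{12}7+\varepsilon\Big)\beta(x)\le\Big(\frac{12}7+\varepsilon\Big)\sigma(x).$$
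*For the STP, the same holds with the factor $3/2$.*

*Proof.* Compute $\mu$ by Lemma 2.3. For the STP, return the best of the at most $2m$ partitions in Lemma 3.1.

In the general case, we first list all systems $(S_W)_{W\text{ active}}$. Substitute $\eta=(1-\gamma)\theta$. The condition $\theta\ge\theta_i$ becomes $\eta\ge(1-\gamma)\theta_i$. While $W$ is active, each $v\in W$ has $b_W(v)=C_{W,v}-\theta$ for a constant $C_{W,v}$. Thus $v\in S_W$ if and only if $C_{W,v}>\gamma Z(v)+\eta$. The system is therefore constant on each face of an arrangement of polynomially many rational lines in the $(\gamma,\eta)$-plane. These faces can be enumerated in polynomial time.

Fix an integer $K\ge3$ and consider one system. If fewer than $K$ of its sets meet $p$, let $\hat a_p(\prec)$ be the coefficient of $p$ in the partition defined by $\prec$. Otherwise, let $\hat a_p(\prec)$ be the number of its sets that meet $p$. In both cases $\hat a_p\ge a_p$, and $\hat a_p$ depends only on the relative order of fewer than $K$ sets. Its expectation, given an initial segment of a uniformly random order, can be computed from at most $K!$ orders. The method of conditional expectations thus finds a partition with
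$$\sum_pa_p(P)\,x_p\le\sum_p\mathbb E[\hat a_p]\,x_p.$$
We do this for every system and return the partition of smallest ratio. Let $\rho$ be this ratio.

Let $\gamma\ge1/K$. If at least $K$ sets $S_W$ meet $p$, then all corresponding sets $W$ are charged, by parts 1 and 2 of Lemma 3.2. Together with part 4, this shows that $\mathbb E[\hat a_p]\le\Gamma_p(\theta,\gamma)$ for all $p$. Hence
$$\rho\,k(\theta)\le\sum_px_p\,\Gamma_p(\theta,\gamma)\qquad\text{for }\gamma\ge1/K.$$
Integrating as in Theorem 3.6, but only over $\gamma\in[1/K,1)$, gives
$$\Big(1-\frac{16}{7K}\Big)\rho\le\frac{12}7\,\beta(x).$$
A sufficiently large constant $K=K(\varepsilon)$ proves the claim. □

**Corollary 4.2.** *Fix $\varepsilon>0$, and let $x\ge0$ be rational. If some Steiner partition $P$ has $\sum_pa_p(P)x_p<(\frac7{12}-\varepsilon)(|P|-1)$, then a Steiner partition inequality violated by $x$ can be found in polynomial time. For the STP, $\frac7{12}-\varepsilon$ can be replaced by $\frac23$.*

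## 5 A Lower Bound

This section shows that the best factor in Theorem 3.6 for the SCP lies between $3/2$ and $12/7$. Its exact value remains open. We place a gadget on every triple of terminals, following the multiway cut construction of Angelidakis, Makarychev, and Manurangsi [1]. The counting argument adapts an injection used for Sperner colorings by Mirzakhani and Vondrák [15].

**Proposition 5.1.** *For every $\rho<3/2$ there are an SCP instance in which all paths have at most two edges, and a vector $x\ge0$, with $\sigma(x)>\rho\,\beta(x)$.*

*Proof.* Let $q$ be a large integer and $|T|=q$. The nonterminal nodes are the vectors $y\in\{0,\dots,2q\}^T$ with coordinate sum $3q$ and at most three nonzero coordinates. For a triple $F\subseteq T$, let $H_F$ be the set of these nodes with support in $F$. Denote unit vectors by $e_j$. The triple $F$ has two kinds of paths.

- For each $g\in\{1,\dots,2q\}^F$ with sum $3q+1$, there is a *cell*, a path on the three nodes $g-e_j$, $j\in F$.
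- For each $j\in F$ and each of the $q+1$ nodes $y\in H_F$ with $y_j=2q$, there is a *link* $\{j,y\}$.

The graph $G$ is the union of these paths, and $x_p$ is the number of triples to which $p$ belongs. Each triple has $\binom{3q}2-3\binom q2=3q^2$ cells. Call $y\in H_F$ *inner* if $0<y_j<2q$ for all $j\in F$. There are $\binom{3q-1}2-3\binom q2=3q^2-3q+1$ inner nodes.

*Upper bound on $\beta$.* For $t\in T\setminus\{r\}$, let $f_t(y)=y_t$ on nonterminals, $f_t(t)=3q$, and $f_t=0$ on the other terminals. The level families of these functions have total weight $3q(q-1)$. They put load at most $1$ on a cell and at most $q$ on a link. By (2),
$$\beta(x)\le\binom q3\frac{3q^2+3q(q+1)}{3q(q-1)}=\Big(\frac13+o(1)\Big)q^3.$$

*Lower bound on $\sigma$.* Let $P$ be a Steiner partition with $k$ parts, and let $U$ contain one terminal from each part. Fix a triple $F$ and identify it with $\mathbb Z_3$. A node of $H_F$ has *color* $j\in F\cap U$ if it lies in the part of $j$. All other nodes of $H_F$ are *blank*.

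Map every cell $g$ that lies within one part to a node $g-e_j$ as follows. If its nodes are colored, $j$ is their color. If they are blank, $j$ is the index with $g_{j+1}>q\ge g_{j+2}$. Such an index exists because the coordinates sum to $3q+1$, and no vector has two such indices. The map is injective: $j$ can be recovered from the color of the image or, in the blank case, by applying the same rule to the image.

If an image $y=g-e_j$ is not inner, then one of the following holds:

(a) $y_i=2q$ for some $i\in F$, and $y$ does not have color $i$;

(b) $y$ has color $j$, and $y_j=0$.

Indeed, $y_j<2q$, and only $y_j$ can be zero. If $y$ is blank and $y_j=0$, then $y_{j+1}=3q-y_{j+2}\ge2q$, so (a) holds.

In case (a), either $i\notin U$ or the link $\{i,y\}$ is cut by $P$. Let $n_F=|F\cap U|$, let $B_F$ be the number of images of type (b), and let $C_F$ be the number of cut paths of $F$. The injection gives
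$$3q^2\le C_F+(3q^2-3q+1)+(3-n_F)(q+1)+B_F.$$
Hence $C_F\ge n_F(q+1)-4-B_F$. It follows that $C_F\ge n_F(q-3)-B_F$, which is trivially true also for $n_F=0$.

A node of type (b) has exactly two nonzero coordinates. Its support and its part determine $F$. Therefore $\sum_FB_F\le B:=(q+1)\binom q2$. Moreover, $\sum_Fn_F=k\binom{q-1}2$. With $A:=(q-3)\binom{q-1}2\le B$, we obtain
$$\frac{\sum_pa_p(P)\,x_p}{k-1}\ge\frac{\sum_FC_F}{k-1}\ge\frac{kA-B}{k-1}\ge2A-B=\Big(\frac12-o(1)\Big)q^3.$$
This bound does not depend on $P$. Letting $q\to\infty$ proves the claim. □
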